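\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\Partition}{\#\textnormal{\textsc{Partition}}}
\newcommand{\signs}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}

\title{\bf Total Variation Distance from a Product Distribution\\
to Uniform is $\sharpP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Bhattacharyya et al.\ that total
variation distance between product distributions is $\sharpP$-complete.
The reduction makes a single query, and it shows that the problem stays hard
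when one of the two distributions is uniform.
\end{abstract}

\section{Introduction}

Write $t^+=\max(0,t)$. The \emph{total variation (TV) distance} between
distributions $P$ and $Q$ on the same finite set is
\[
\dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\sum_x\bigl(P(x)-Q(x)\bigr)^+ .
\]
A \emph{product distribution} is the law of $d$ independent bits. It is given by
the probabilities $p_1,\dots,p_d$ that the respective bits equal $1$, so for two
such distributions the sum above has exponentially many terms.

Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and
Vinodchandran~\cite{BGM23,BGM25} proved that evaluating this sum is
$\sharpP$-complete. They reduce counting subset products to counting the points
of a prescribed probability $v$, and then treat small and large $v$ separately.
In each case they build two pairs of distributions and compute the difference of
the two distances, using a lemma that separates $v$ from the other point
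probabilities.

We use one pair of distributions, with no case distinction on the instance.
The idea is to stay very close to the uniform distribution, where a product is
essentially a sum. There the TV distance, scaled and rounded, is the sum of the
positive values of an integer linear form on the cube. For a suitable form, the
low-order bits of that sum are the number of solutions of a partition problem.
This last step adapts an argument of Gopalan, Nisan, and
Roughgarden~\cite{GNR18}, and we prove it in full.

\paragraph{Notation:}
We write the bit $0$ as $-1$. The product distribution with parameters
$p_i=(1+b_i)/2$ then gives the point $x\in\signs^d$ probability
$2^{-d}\prod_i(1+b_ix_i)$, and $U$ denotes the uniform distribution.
Integers are written in binary, and parameters are fractions of integers.
As in~\cite{BGM25}, hardness refers to polynomial-time Turing reductions, and a
rational-valued function is said to be in $\sharpP$ if it is a $\sharpP$ function
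divided by a positive integer computable in polynomial time.

\section{The Hardness of the Distance to Uniform}

\begin{theorem}\label{thm:main}
The problem of computing $\dtv(P,Q)$ for product distributions $P$ and $Q$ is
$\sharpP$-complete. It remains so when $Q=U$.
\end{theorem}

We reduce from the classical problem $\Partition$: given $w\in\mathbb{Z}^n$, count
the vectors $y\in\signs^n$ with $w\cdot y=0$. Its hardness is well known. For
completeness we recall how it follows from Valiant's theorem that counting the
perfect matchings of a simple bipartite graph is $\sharpP$-hard~\cite{Val79}.
We use no other outside result.

\begin{lemma}[Standard]\label{lem:partition}
$\Partition$ is $\sharpP$-hard.
\end{lemma}

\begin{proof}
Take a simple graph on the vertices $1,\dots,k$, where $k\ge2$. Give each edge
$e=\{u,v\}$ the weight $w_e=k^u+k^v$, and let $T=\sum_v k^v$. The base-$k$ digits
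of the total weight of an edge set $S$ are the vertex degrees in $S$, so $S$ has
weight $T$ exactly when it is a perfect matching. Add the weight
$w_0=\sum_e w_e-2T$. For a sign vector $y$ and $S=\{e: y_e=y_0\}$ we have
$w\cdot y=2y_0\bigl(\sum_{e\in S}w_e-T\bigr)$. Hence $w\cdot y=0$ has exactly two
solutions for each perfect matching, and no others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is proved for arbitrary $Q$, and hardness for $Q=U$.

\paragraph{Membership in $\sharpP$:}
Let $D$ be the product of the denominators of all parameters of $P$ and $Q$.
For each $x$, the numbers $DP(x)$ and $DQ(x)$ are integers in $[0,D]$, computable
in polynomial time. So $D\cdot\dtv(P,Q)$ counts the pairs $(x,z)$ with $z$ an
integer and $DQ(x)<z\le DP(x)$, which makes it a $\sharpP$ function.

\paragraph{$\sharpP$-hardness:}
Let $w\in\mathbb{Z}^n$ be an instance of $\Partition$ with $N$ solutions. Put
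\[
d=n+1,\qquad
a=(2^nw_1,\dots,2^nw_n,1),\qquad
Z=\prod_{i=1}^d(1+|a_i|),\qquad
\eps=\frac{1}{2^{d+2}Z},
\]
and let $P$ be the product distribution with parameters $p_i=(1+\eps a_i)/2$.
These lie in $(0,1)$ and are computable in polynomial time. We pass from
$\dtv(P,U)$ to $N$ through the integer
\[
H=\sum_{x\in\signs^d}(a\cdot x)^+ .
\]

\begin{claim}\label{clm:round}
$H$ is the integer nearest to $2^d\,\dtv(P,U)/\eps$.
\end{claim}

\begin{proof}
Multiplying out the product gives
\[
\frac{2^d\bigl(P(x)-U(x)\bigr)}{\eps}
=\frac{\prod_i(1+\eps a_ix_i)-1}{\eps}
=a\cdot x+\sum_{|I|\ge2}\eps^{|I|-1}\prod_{i\in I}a_ix_i ,
\]
where $I$ ranges over subsets of $\{1,\dots,d\}$. The last sum has absolute value
at most $\eps\sum_I\prod_{i\in I}|a_i|=\eps Z$. Take positive parts and sum over
the $2^d$ points $x$. Since $|s^+-t^+|\le|s-t|$, we get
$\bigl|2^d\,\dtv(P,U)/\eps-H\bigr|\le2^d\eps Z=1/4$.
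\end{proof}

\begin{claim}\label{clm:mod}
$N$ is the remainder of $H$ modulo $2^d$.
\end{claim}

\begin{proof}
Fix $y\in\signs^n$ and let $s=w\cdot y$, an integer. The points $(y,1)$ and
$(y,-1)$ together contribute $(2^ns+1)^++(2^ns-1)^+$ to $H$. This equals $1$ if
$s=0$, and $2^ds^+$ otherwise. Thus $H\equiv N\pmod{2^d}$, and $0\le N<2^d$.
\end{proof}

So the single value $\dtv(P,U)$ yields $N$ in polynomial time: multiply by
$2^d/\eps$, round, and reduce modulo $2^d$. By Lemma~\ref{lem:partition},
computing it is $\sharpP$-hard.
\end{proof}

The proof works with any smaller positive $\eps$ of polynomial bit length.
Choosing a power of two shows that the problem is also hard when the parameters
must be finite binary fractions.

\section{Bibliographical Remarks}

The first sentence of Theorem~\ref{thm:main} is due to~\cite{BGM23,BGM25}, and our
membership argument is essentially theirs. In~\cite{BGM23} hardness is obtained
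with $Q$ having at most three distinct marginals, and an FPTAS is given for
$Q=U$. We know of no earlier proof that exact computation is hard for $Q=U$.

By the symmetry $x\mapsto-x$, the quantity $H/2^{d-1}$ equals
$\mathbb{E}_{x\sim U}|a\cdot x|$, the \emph{Khintchine constant} of $a$.
Gopalan, Nisan, and Roughgarden~\cite{GNR18} proved that this constant is
$\sharpP$-hard to compute (Lemma~4.4 and Appendix~A of the arXiv version), by
comparing its values at $(2w,0)$ and $(2w,1)$. Claim~\ref{clm:mod} is their
argument with the factor $2$ raised to $2^n$, so that one evaluation is enough.
The slightly biased extra coordinate in~\cite{BGM25} detects ties in a similar
way. The expansion in Claim~\ref{clm:round} is the usual Fourier expansion of a
product density; our contribution is to use it to reduce the Khintchine constant
to TV distance. The encoding in Lemma~\ref{lem:partition} goes back to
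Karp~\cite{Kar72}. In related earlier work, Murtagh and Vadhan~\cite{MV16} showed
that optimal composition in differential privacy, which is governed by a similar
sum of positive parts, is $\sharpP$-complete.

In contrast to exact computation, relative approximation is tractable for all
pairs of product distributions. There is an FPRAS~\cite{FGJW23}, an
FPTAS~\cite{FLL24}, and a randomized algorithm that uses a linear number of
arithmetic operations at fixed accuracy~\cite{ABG26}. Formulas that give the
distance up to a constant factor appear in~\cite{AKVZ26,Smi26}.

\end{document}
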